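# Optimal Signaling for Stable Team Formation in Large Populations

Claude

*Autonomous unpublished manuscript*

We study how much welfare a principal can obtain by public signaling when agents who do not know their own abilities form stable teams. We allow any fixed team size, any finite type space, finitely many clusters of independent agents, and any non-additive team utility whose unique best team consists of agents of one type. We prove that optimal welfare per agent converges to a computable variational formula, and that this value can be approached in *every* stable outcome. This holds for almost every prior. It holds for every full-support prior if teams are pairs, or if abilities are binary and utility is strictly increasing. In these two cases we also give a linear-time additive approximation scheme in which each agent may have her own prior, with probabilities bounded away from zero.

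The formula contains a hidden state, because the principal can gain by manufacturing aggregate uncertainty out of independent types. For pairs with binary abilities and strictly concave utility, we determine exactly when she gains, and give the optimum in closed form when she does not. In that model, matching within clusters was found to be asymptotically optimal when agents rank each other by posterior mean. When they rank by expected utility, we show that it loses a constant amount per agent whenever there are priors on both sides of one half.

## 1 Introduction

An instructor must get a large class to work in pairs. Half of the students come from a program in which 60% are strong, and half from a program in which 40% are. A pair earns 0, 4 or 5 points when it has zero, one or two strong members. A test has told the instructor who is strong, but the students do not know the results, and they choose their own partners. What should she tell them?

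Hssaine and Banerjee [9] introduced this problem and proposed the *Cluster First Best* scheme, which pairs strong with weak students inside each program. Here it yields 3.7 points per student. The instructor can do better. She can pair almost every strong student with a weak student from the *other* program, and announce only the pairs. Every pair then expects about 4 points. Two students from the first program who leave their partners expect only about $0.36\cdot5+0.48\cdot4=3.72$, so nobody leaves. A student prefers her assigned partner to a stranger of higher expected ability, because the partner is strong exactly when she is weak.

Stability thus depends on the correlations that a signal creates. This includes correlations between members of *different* teams, which determine the value of a deviation. The principal must choose a joint posterior over exponentially many type profiles, and a tiny error in it can break a constant fraction of the teams. This paper characterizes what she can achieve when the population is large.

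### 1.1 Overview of Model and Results

There are $n$ self-agnostic agents with independent types. The principal observes the types and sends a public signal. The agents then form a stable partition into teams of size $a$, and teammates receive a common utility. We assume that this utility is not additive, and that its unique maximum is attained by a team of agents of one top type. The *binary model* is the case of two types and strictly increasing utility.

Our results are as follows.

1. **The optimal value (Theorem 1).** With finitely many clusters, optimal welfare per agent converges to the supremum of welfare over *stable designs*. A design is a finite menu of team labels whose meaning depends on a state that the principal hides. The limit is computable, and approaching it requires no favorable tie-breaking. The theorem holds for almost every prior. It holds for every full-support prior if $a=2$, if the model is binary, or if there is one cluster.
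2. **An approximation scheme (Theorem 2).** If $a=2$ or the model is binary, a scheme within $\varepsilon$ per agent of the optimum can be run in time linear in $n$. All $n$ priors may differ, provided their probabilities are bounded away from zero. Stability is exact.
3. **Participation (Corollary 1).** In the binary model, the characterization extends to schemes that are Pareto improving ex ante.
4. **The role of the hidden state (Theorem 3).** For pairs in the binary model with strictly concave utility, we find the best value without a hidden state in closed form. We then give a necessary and sufficient condition for a hidden state to improve on it.

The main technical step converts an approximately stable outcome into a strictly stable one of nearly the same welfare. Letting the agents rematch does not suffice, since each broken team can break several others.

### 1.2 Related work

Our model is that of Hssaine and Banerjee [9], who apply Bayesian persuasion [10] to teams of agents with binary types, and leave larger type spaces open. They define preferences by expected utility, and then use their Proposition 1 to replace these preferences by a ranking of posterior means. The example above shows that the two rankings can differ when posteriors are correlated. Their optimality theorem for Cluster First Best concerns the linear program obtained after this replacement. We keep the expected-utility preferences.

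The closest algorithmic work is by Shaki, Gan and Kraus [14], on persuasion in bipartite stable matching. Their algorithms take an explicit list of states. They require either few states or few classes of agents, where agents of one class are identical in every state. With independent types neither condition holds. Elsewhere in algorithmic persuasion, hardness is often circumvented by relaxing the incentive constraints [3, 5, 17], and approximate cores play a similar role in large cooperative games [16]. For us such a relaxation is only an intermediate step.

Without uncertainty, stable partitions under a common team utility are the greedy ones (Farrell and Scotchmer [7]). Echenique, Root and Sandomirskiy [6] relate their large-market version to optimal transport. Ostrovsky and Schwarz [13] study disclosure in a large matching market in which students are valued by expected ability, and Liu [11] develops stability with Bayesian beliefs and transfers.

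We borrow three ideas. Treating an empirical distribution as a latent state comes from finite exchangeability [4]. Perturbations of geometrically decreasing probability are familiar from equilibrium refinements [12]. Proposition 2 is a standard vacancy-chain argument, in the spirit of [2].

## 2 Preliminaries

### 2.1 Basic Setup

Fix a team size $a\ge2$ and a finite type space $X$. There are $n$ agents, with $n$ a multiple of $a$, and their types $\theta_i\in X$ are independent. Each member of a team $S$ receives $u(\theta_S)$, where $u:X^a\to[0,1]$ is symmetric. We assume throughout:

1. There are a *top type* $\top$ and $\gamma>0$ such that $u(\top,\dots,\top)=1$ and $u\le1-\gamma$ on all other profiles.
2. The function $u$ is not *additive*, that is, not of the form $\sum_j\varphi(x_j)$.

After rescaling, the first assumption covers every strictly increasing utility on a partially ordered type space with a greatest element, such as a grid of skill vectors. The second excludes only the case in which all partitions have the same welfare. In the *binary model*, $X=\{0,1\}$ and $u$ is strictly increasing.

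Except in Theorem 2, the agents belong to $K$ publicly known clusters. Cluster $k$ has $n_k$ agents with a common full-support prior $\mu_k$, and $n_k/n\to\alpha_k>0$. The *supply* is the vector $m$ with entries $m_{kx}=\alpha_k\mu_k(x)$. We write $|\cdot|$ for the $\ell_1$ norm.

### 2.2 Solution Concept

The principal commits to a randomized map from type profiles to a finite set of public signals. After a signal $\sigma$, all agents value a set $S$ of $a$ agents at $v_\sigma(S)=\mathbb E[u(\theta_S)\mid\sigma]$.

**Definition 1.** A set $S$ of $a$ agents *blocks* a partition into teams if $v_\sigma(S)>v_\sigma(T)$ for every team $T$ that meets $S$. A partition is *stable* if no set blocks it.

For pairs this is the definition in [9]. For larger teams it allows all coalitions to deviate, whereas [9] allows the replacement of one member. A stable partition always exists: repeatedly form the most valuable remaining team.

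*Welfare* means expected utility per agent. We let $\mathrm{OPT}_n$ be the supremum of welfare over all schemes and all choices of a stable partition for each signal. Participation constraints are added in Section 3.4.

### 2.3 Designs

**Definition 2.** A *design* consists of a finite set of *labels* and a random *hidden state* $\omega$ with finitely many values. Each label $t$ has a mass $w_t>0$, a composition $c_t\in[K]^a$, and a probability law $\pi_t^\omega$ on $X^a$ for each state.

The interpretation is that the principal recommends about $w_tn$ teams with label $t$, whose $j$th members come from cluster $c_t(j)$. She draws $\omega$ in private, and fills these teams so that their types follow $\pi_t^\omega$.

We call $(t,j)$ a *position*. The *value* $v_t$ of a label is the expectation of $u$ under $\pi_t^\omega$, averaged over $\omega$. The *demand*, *payoff vector* and *welfare* of a design are

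$$
d^\omega_{kx}=\sum_{(t,j):\,c_t(j)=k}w_t\,\pi_t^\omega(x_j=x),\qquad
U_k=\sum_{(t,j):\,c_t(j)=k}w_tv_t,\qquad W=\sum_kU_k .
$$

**Definition 3.** A *deviation* is a list $S=((t_1,J_1),\dots,(t_r,J_r))$ with $r\ge2$, where the $J_i\subseteq[a]$ are nonempty and their sizes sum to $a$. Labels may repeat. Draw $\omega$, then draw independent profiles from $\pi_{t_1}^\omega,\dots,\pi_{t_r}^\omega$, and keep the coordinates $J_i$ of the $i$th profile. The value $v(S)$ is the expected utility of the resulting $a$ types. The *slack* of $S$ is $\max_iv_{t_i}-v(S)$. A design is *stable* if all slacks are nonnegative, and *strictly stable* if they are all positive.

Our formula for the optimal welfare is

$$
V(m)=\sup\{W(D): D\text{ is a stable design with }d^\omega=m\text{ for every }\omega\}.
$$

Demand must equal supply in every state, because type frequencies in a large population are essentially known. The hidden state only changes which types are sent to which labels.

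## 3 Optimal Signaling in Large Populations

### 3.1 Warm-up: Single cluster

With one cluster, stability costs nothing in the limit. The following fact is also a building block for the general case.

**Proposition 1.** Let $\nu$ be a full-support distribution on $X$. Among laws on $X^a$ whose coordinate marginals average to $\nu$, expected utility is maximized by a symmetric law $\pi_\nu$ whose one-label, one-state design is strictly stable.

*Proof.* The dual of this linear program minimizes $a\sum_x\nu(x)\varphi(x)$ subject to $\sum_j\varphi(x_j)\ge u(x)$. By strict complementarity [8], there are optimal $\pi_\nu$ and $\varphi$ such that the support of $\pi_\nu$ is exactly
$$\Gamma=\Big\{x:\sum_j\varphi(x_j)=u(x)\Big\}.$$
This set is symmetric, so we may symmetrize $\pi_\nu$.

The law of a deviation has all marginals equal to $\nu$, so its slack is nonnegative. Suppose the slack is zero. Then this law is optimal, and is supported in $\Gamma$. Hence $\Gamma$ is the product of its projections onto the fragments of the deviation. Let $s<a$ be the size of one fragment. By symmetry, $(x_J,y_{[a]\setminus J})\in\Gamma$ whenever $x,y\in\Gamma$ and $J$ has size $s$.

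Given $j$, choose $J,J'$ of size $s$ with $J\setminus J'=\{j\}$. Starting from $y$, copy the coordinates $J$ from $x$, and then copy the coordinates $J'$ back from $y$. This shows that $(x_j,y_{-j})\in\Gamma$. Every type occurs in every coordinate of $\Gamma$, so $\Gamma=X^a$. Then $u$ is additive, a contradiction. ∎

Thus for $K=1$, the value $V(m)$ is the limiting first-best welfare.

### 3.2 Multiple clusters

**Theorem 1.** Fix $u$ and $\alpha_1,\dots,\alpha_K$. The following hold for Lebesgue-almost every $(\mu_1,\dots,\mu_K)$. They hold for all full-support priors if $a=2$, if the model is binary, or if $K=1$.

(i) $\mathrm{OPT}_n\to V(m)$.

(ii) For every $\varepsilon>0$ and all large $n$, there is a scheme under which every stable partition, after every signal, has welfare at least $V(m)-\varepsilon$.

(iii) If $u$ is rational, $V(m)$ can be computed to any accuracy from arbitrarily accurate approximations of $m$.

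The formal proof is in Appendix A.

*Proof outline.* Fix any scheme and a typical signal. Group the teams by composition and approximate value, and take the type profile itself as the hidden state. This gives a design that is approximately stable and has approximately the right demand.

The difficulty is to return to exact stability. We sort the labels by value and cut them into blocks of small mass. For each block we add two rare hidden events. In one, all agents of the block have the top type, which discourages them from deviating with lower blocks. In the other, the teams of the block follow the law of Proposition 1, which discourages deviations inside the block. These events can harm higher blocks, so their probabilities decrease geometrically down the ranking.

Demand now varies with the state, and the unused agents need teams too. We conceal them in a small reserve that consists almost entirely of top types. Its members are so attractive to one another that they never join anyone else.

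The reserve requires a slightly larger supply of top types. The value is monotone in that supply, so this costs nothing for almost every prior. For pairs and for the binary model, the value is monotone in the supply of *every* type, which removes the exceptional set. ∎

### 3.3 Heterogeneous priors

**Theorem 2.** Suppose that $a=2$ or that the model is binary, and that $u$ is rational. Given rational $\varepsilon,\delta>0$, one can compute $n_0$ and an algorithm with the following property. For any $n\ge n_0$ independent priors that give each type probability at least $\delta$, the algorithm maps the priors and the realized types to a public signal, using $O(n)$ arithmetic operations and random draws. The resulting welfare is at least $\mathrm{OPT}_n-\varepsilon$, whichever stable partitions the agents form.

The constant in $O(n)$ depends on $\varepsilon$, $\delta$ and $u$. The algorithm first releases a little information about each agent, so that the population falls into boundedly many clusters. It then applies a precomputed design. The proof is in Appendix B.

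### 3.4 Participation

Consider the binary model with distinct priors and cluster sizes divisible by $a$. Without a signal, teams form within clusters. An agent of cluster $k$ then receives $b_k$, the expectation of $u$ under $\mu_k^{\otimes a}$. Call a scheme, with its choice of stable partitions, *ex ante Pareto improving* if each agent of each cluster $k$ expects at least $b_k$ before the signal is sent.

**Corollary 1.** In this setting, let $\mathcal U$ be the closed convex hull of the payoff vectors of stable designs with demand $m$ in every state. The optimal welfare of ex ante Pareto improving schemes converges to
$$\max\Big\{\sum_kU_k:\ U\in\mathcal U,\ U_k\ge\alpha_kb_k\text{ for all }k\Big\}.$$

The proof is also in Appendix B.

## 4 Teams of Two with Concave Utilities

We now return to the main setting of [9]: pairs, binary types and strictly concave utility. Let $p_k=\mu_k(1)$, and put

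$$
\rho=\sqrt{\frac{u(1,0)-u(0,0)}{u(1,1)-u(1,0)}}>1,
$$

$$
H=\sum_k\alpha_k\min\{p_k,\rho(1-p_k)\},\qquad L=\sum_k\alpha_k\min\{1-p_k,\rho p_k\}.
$$

For a given supply, welfare is an increasing affine function of the expected mass $M$ of *mixed* teams, those with one agent of each type [9, Lemma 1]. Let $M^*$ be the supremum of $M$ over stable designs with demand $m$. By Theorem 1, optimal signaling produces $M^*n+o(n)$ mixed teams in expectation. Let $M^\circ$ be the same supremum over designs with only one state.

**Theorem 3.** For all $p_1,\dots,p_K\in(0,1)$:

(i) $M^\circ=\min\{H,L\}$.

(ii) If $H\le L$, or if $p_k\ge1/(1+\rho)$ for all $k$, then $M^*=\min\{H,L\}$.

(iii) In every other case, $M^\circ<M^*\le H$.

Cluster First Best achieves $\sum_k\alpha_k\min\{p_k,1-p_k\}$. This is strictly below $\min\{H,L\}$ whenever there are priors on both sides of $1/2$, so the total loss is then linear in $n$. A linear loss remains in the setting of Corollary 1. Indeed, Cluster First Best strictly benefits every cluster, so a public lottery can put positive weight on a better design.

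*Proof outline.* A mixed team resists deviations with independent copies of itself exactly when the odds that either member is the strong one are at most $\rho$. This leads to (i). A second-moment argument shows that the bound $H$ survives arbitrary correlations, which gives (ii).

For (iii), we add teams whose first members are *all* strong or *all* weak, according to a hidden coin. These agents cannot insure one another. A small chance of a strong partner in the bad state is therefore enough to keep them in place. The details are in Appendix C. ∎

The effect can be large. For every $\rho>2$, Example 1 in Appendix C gives two clusters for which a hidden coin multiplies the best gain over Cluster First Best by at least $\rho/6$.

## 5 Discussion

In a large market with independent types, it is tempting to treat distinct teams as independent under the posterior. Theorem 3 shows that this can give the wrong optimum, even with two types and teams of two. Theorem 1 shows that, under its hypotheses, one shared hidden state is the only correction needed.

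Several questions remain. For teams of three or more outside the binary model, we do not know whether the exceptional null set in Theorem 1 is ever nonempty. The constants in Theorem 2 are computable, but our proof gives no practical bound on them. We also do not treat participation constraints imposed separately after each signal, as in the formal program of [9].

Finally, our arguments use the fact that all agents agree on the value of a team. This fails for self-aware or partially aware agents, and for private signals. Those settings appear to need a different way of restoring exact stability.

## A Proof of Theorem 1

In the appendices, supply vectors need not have total mass one. An *$\varepsilon$-design for $m$* is a design whose slacks are all at least $-\varepsilon$, and which satisfies $|d^\omega-m|\le\varepsilon$ in every state. Let $V_\varepsilon(m)$ be the supremum of welfare over these designs, and let
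$$\bar V(m)=\lim_{\varepsilon\downarrow0}V_\varepsilon(m).$$

Clearly $V\le\bar V$. Scaling masses shows that $\bar V(sm)=s\bar V(m)$ for $s>0$. Moreover,
$$V_\varepsilon(m')\le V_{\varepsilon+|m-m'|}(m),\tag{1}$$
so $\bar V$ is upper semicontinuous.

### A.1 From schemes to approximate designs

The payoff vector of a scheme lists the total expected utility of each cluster, divided by $n$.

**Lemma 1.** For $0<\varepsilon<1$ there is an $n_0$, computable from $\varepsilon,K,a,X$, with the following property. Divide $n\ge n_0$ agents with arbitrary independent priors into $K$ clusters. Let $\hat m_{kx}$ be the expected fraction of all agents who are in cluster $k$ and have type $x$. Then the payoff vector of any scheme, with any stable partitions, is within $\varepsilon$ of a convex combination of payoff vectors of $\varepsilon$-designs for $\hat m$.

*Proof.* Let $\zeta=\varepsilon/4$, and let $G$ be the event that the realized supply is within $\zeta$ of $\hat m$. For large $n$, Chebyshev's inequality gives $\mathbb P(G^c)\le\zeta^2$. Hence the signals with $\mathbb P(G^c\mid\sigma)>\zeta$ have total probability at most $\zeta$. Fix any other signal and its partition. Conditioning further on $G$ changes the expectation of a $[0,1]$-valued variable by at most $\zeta$.

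Order the members of each team. Group the teams by composition and by the interval of length $\zeta$ that contains their value. There are at most $K^a(1+1/\zeta)$ groups. Discard the groups with fewer than $a^2/\zeta$ teams. For large $n$ this removes at most $\zeta n$ agents.

Make each remaining group a label $t$, with mass equal to its number of teams divided by $n$. The hidden state is $\theta$, distributed according to its law given $\sigma$ and $G$. The law $\pi_t^\theta$ is the empirical distribution of $\theta_T$ over the teams $T$ of the group. In every state, demand is within $2\zeta$ of $\hat m$.

To evaluate a deviation, draw teams $T_1,\dots,T_r$ independently and uniformly from its groups. They are distinct except with probability at most $\zeta$. When they are distinct, the selected members form a set of $a$ agents. By stability, its value given $\sigma$ is at most
$$\max_iv_\sigma(T_i)\le\max_iv_{t_i}+2\zeta .$$
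Allowing for collisions and for the conditioning on $G$, the slack is at least $-4\zeta$.

The payoff vector of this design is within $2\zeta$ of the payoff vector given $\sigma$. The excluded signals contribute an error of at most $2\zeta$. ∎

### A.2 From certificates to schemes

**Definition 4.** A *certificate for $m$* is a design $D$, possibly with no labels, and a number $\tau\in(0,1)$ such that:

(C1) $D$ is strictly stable.

(C2) Every position is non-top with probability greater than $\tau$, averaged over $\omega$.

(C3) The *residual* $r^\omega=m-d^\omega$ is positive in every coordinate and state, and for each $k$,
$$\mathbb E\sum_{x\ne\top}r^\omega_{kx}<\frac{\gamma\tau}{a}R_k,\qquad\text{where }R_k=\sum_xr^\omega_{kx}.$$

The number $R_k$ does not depend on $\omega$. The payoff vector of the certificate is $\hat U_k=U_k(D)+(1-\gamma\tau)R_k$, and its welfare is $\sum_k\hat U_k$.

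**Lemma 2.** Fix a certificate for $m$, and write $m_{kx}=\alpha_k\mu_k(x)$ with each $\mu_k$ a probability distribution.

(a) Some stable design with demand $m$ in every state has payoff vector at least $\hat U$.

(b) Let cluster $k$ contain $n_k$ agents with prior $\mu_k$, where $n_k/n\to\alpha_k$ and $a$ divides $\sum_kn_k$. There is a scheme such that, after every signal and in every stable partition, cluster $k$ has total expected utility at least $n(\hat U_k-o(1))$. Each of its agents expects at least $\hat U_k/\alpha_k-o(1)$ ex ante.

*Proof.* (a) Add labels whose positions are independent given $\omega$, a position from cluster $k$ having law $r_k^\omega/R_k$. Choose them greedily. Among compositions that use only unexhausted clusters, take the most valuable, and give it as much mass as possible. After at most $K$ steps the residual is exhausted.

By (C3) and a union bound, each new label has value greater than $1-\gamma\tau$. By (C2), any deviation that contains an old position has value less than $1-\gamma\tau$. So a deviation using both old and new labels has positive slack. A deviation using only new labels has the law of a composition that was available when the first of those labels was chosen. Its slack is therefore nonnegative.

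(b) Create $\lfloor w_tn\rfloor$ teams of empty slots for each label $t$. Draw $\omega$, and then draw a profile of required types from $\pi_t^\omega$ independently for each team. If every cluster has enough agents of every type, fill the slots uniformly at random with agents of the required cluster and type. Otherwise, fill them uniformly at random with agents of the required cluster. Announce only which agent occupies which slot. Call the filled teams *recommended*, and the other agents the *reserve*.

The scheme is invariant under permutations of agents within clusters, and these act transitively on announcements. Hence the posterior law of the types in the slots is the same after every announcement, and the reserve agents of a cluster are exchangeable. Since the residual is positive, the required types are available with probability $1-o(1)$. The posterior law of the slots is thus within $o(1)$, in total variation, of the law of the required types. The probability that a reserve agent of cluster $k$ is non-top tends to $\mathbb E\sum_{x\neq\top}r_{kx}^\omega/R_k$.

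For large $n$, conditions (C1)–(C3) now give:

- A set of $a$ slot agents that is not a recommended team is worth strictly less than the best recommended team it meets.
- A set of $a$ reserve agents is worth more than $1-\gamma\tau$.
- A set containing a slot agent is worth less than $1-\gamma\tau$.

Consider any stable partition. The number of reserve agents who are teamed with slot agents is a multiple of $a$. If it were positive, any $a$ of them would block. So the reserve is partitioned internally.

Suppose some recommended team does not form, and let $T$ be the most valuable such team. Each member of $T$ is in a non-recommended team drawn from unformed recommended teams. That team is worth strictly less than $T$, so $T$ blocks. Hence all recommended teams form.

This gives the bound for each cluster. The bound for each agent follows because slots are assigned symmetrically within a cluster. ∎

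For rational data, all error terms in this proof have computable bounds, by Chebyshev's inequality.

### A.3 From approximate designs to certificates

A *top vector* is a vector $y$ that is positive in every coordinate $(k,\top)$ and zero elsewhere.

**Lemma 3.** Let $m$ be positive in every coordinate, with $|m|\le1$. Let $y$ be a top vector, and let $0<\kappa\le1$. There is $\varepsilon>0$ such that every $\varepsilon$-design $D$ for $m$ yields a certificate for $m+y$ with $\hat U_k\ge U_k(D)-\kappa$ for all $k$.

*Proof.* Let $m_0$ be the least entry of $m$, and $y_0$ the least positive entry of $y$. Let $\pi^\circ$ be the law of Proposition 1 for uniform $\nu$, and let $c^\circ>0$ be its least slack. Put $\beta=\gamma y_0/(10a^2)$. Choose, in this order:

- an integer $N$ with $2a/(\gamma N)\le\beta$ and $2^{-N}\le\kappa/6$, and set $\eta_0=2^{-2N}$;
- $\lambda>0$ with $\lambda\le\kappa/6$ and $3\lambda<\beta\eta_0$;
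- an integer $Q$ with $a/Q\le\lambda m_0/4$;
- $c=\min\{c^\circ,\gamma\eta_0/(2a)\}$ and $\xi=\min\{c/4,\kappa/12\}$;
- $\varepsilon>0$ smaller than each of $c\xi^{2Q}/2$, $\eta_0/2$, $\lambda m_0/4$ and $y_0$.

Let $D$ be an $\varepsilon$-design for $m$. Its masses sum to at most $(1+\varepsilon)/a\le1$.

**Step 1: Remove the labels that are almost surely top.** If a position of label $t$ is non-top with probability $f$, then
$$\gamma f\le1-v_t\le af+\varepsilon.\tag{2}$$
The first inequality follows from the definition of $\gamma$. For the second, the deviation made of $a$ copies of that position has value at least $1-af$.

For any $z\ge0$, the sum of $z/\eta$ over dyadic $\eta\ge z$ is at most 2. Averaging over $\eta\in\{2^{-N-1},\dots,2^{-2N}\}$, we find one such $\eta$ with
$$\sum_{t:\,1-v_t\le\eta}w_t(1-v_t)\le 2\eta/N.$$
Delete the labels in this sum. By (2), their expected demand for non-top types is at most $2a\eta/(\gamma N)\le\beta\eta$. Also by (2), each remaining position is non-top with probability at least $\eta/(2a)$. Set $\tau=\eta/(5a)$.

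**Step 2: Make stability strict.** Multiply the remaining masses by $1-\lambda$. Sort the labels by decreasing value, and cut the list into $Q$ consecutive blocks of equal mass. A label that straddles a boundary is split into identical copies. All slacks are still at least $-\varepsilon$.

Enlarge the hidden state by disjoint events $F_1,E_1,\dots,F_Q,E_Q$, independent of $\omega$, with
$$\mathbb P(F_b)=\xi^{2b-1},\qquad\mathbb P(E_b)=\xi^{2b}.$$
On $F_b$, every label of block $b$ has the profile $(\top,\dots,\top)$. On $E_b$, every label of block $b$ has law $\pi^\circ$. All other laws are unchanged.

Fix a deviation $S$. Let $b$ be the first block it uses, and let $t$ be a label of $S$ in that block with the greatest original value. Then $t$ has the greatest original value among all labels of $S$. We bound $v_t-v(S)$ conditionally on each event.

- If no new event occurs, or if an event of an earlier block occurs, it is at least $-\varepsilon$.
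- On $F_b$ it is at least 0. If $S$ uses a later block, it is at least $\gamma\eta/(2a)\ge c$.
- On $E_b$ it is at least $c$ if $S$ uses only block $b$, and at least $-1$ otherwise.
- On an event of a later block it is at least $-1$.

Let $i=2b-1$ if $S$ uses a later block, and $i=2b$ otherwise. The new slack of $S$ is at least
$$c\xi^i-\sum_{j>i}\xi^j-\varepsilon\ \ge\ c\xi^i-2\xi^{i+1}-\varepsilon\ \ge\ \tfrac c2\xi^{2Q}-\varepsilon>0.$$
This proves (C1). The new events have total probability at most $2\xi\le1/2$. So each position is non-top with probability at least $\eta/(4a)>\tau$, which proves (C2).

**Step 3: Check the residual.** In any state, at most one block is altered, and it contains a mass of at most $a/Q$ agents. The new demand for $(k,x)$ is therefore at most
$$(1-\lambda)(m_{kx}+\varepsilon)+a/Q<m_{kx}.$$
The residual with respect to $m+y$ is thus positive, and $R_k>y_0$.

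The expected non-top residual, summed over clusters, has four sources. The original demand error contributes at most $\varepsilon$, the deleted labels at most $\beta\eta$, the scaling at most $2\lambda$, and the altered block at most $a/Q$. The total is at most
$$\beta\eta+3\lambda<2\beta\eta=\frac{\gamma\tau}{a}y_0 .$$
This proves (C3).

Finally, the retained labels lose at most $\lambda+2\xi$ of payoff per original agent. Since $\varepsilon<y_0$, the residual $R_k$ is at least the mass of deleted agents of cluster $k$, and it is credited at rate at least $1-\tau$. The original mass of agents is at most 2. So each payoff falls by at most $2\max\{\lambda+2\xi,\tau\}\le\kappa$. ∎

### A.4 Adding agents

Given a linear order on the edges of a graph, the *greedy matching* scans the edges in order and keeps each edge whose endpoints are both free.

**Proposition 2.** Suppose that edge weights are nonnegative and nonincreasing along the order. Deleting a vertex cannot increase the weight of the greedy matching.

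*Proof.* Take the symmetric difference of the greedy matchings with and without a vertex $z$. Each of its edges that avoids $z$ was rejected in one run, so it has an earlier adjacent edge in the symmetric difference. Hence the earliest edge of each component contains $z$, and the symmetric difference is empty or a single path starting at $z$.

The edges get later along this path. Otherwise, the earliest edge of some final segment would have no earlier neighbor. The gain from including $z$ is therefore an alternating sum of nonincreasing nonnegative weights, starting with a plus sign. ∎

**Lemma 4.** (a) Let $\varepsilon\ge0$. The property that all slacks are at least $-\varepsilon$ is preserved by adding a label whose members are surely top. In the binary model, it is also preserved by adding a label whose members surely have type 0.

(b) If $a=2$ or the model is binary, then $V_{2\varepsilon}(m')\ge V_\varepsilon(m)$ whenever $m'\ge m$ and $\varepsilon>0$.

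*Proof.* (a) An all-top label has value 1, so deviations that use it have nonnegative slack. A deviation that uses only the all-0 label has slack zero. If a deviation uses the all-0 label and an old label $t$, replace each all-0 position by one position from a fresh copy of $t$. The result is an old deviation with the same old labels, and its value is at least as large.

(b) In the binary model, use all-1 and all-0 labels to absorb $m'-m$.

Now let $a=2$, and let $D$ be an $\varepsilon$-design for $m$. For large $N$, build a complete graph as follows. For each label $t$, take $\lfloor Nw_t\rfloor$ *original pairs* of vertices, whose types are drawn independently from $\pi_t^\omega$ given $\omega$. Add $\lfloor N(m'_{kx}-m_{kx})\rfloor$ vertices of cluster $k$ and sure type $x$, omitting one added vertex if the total is odd. The weight of an edge is its expected utility, plus a bonus $\varepsilon$ if it is an original pair. Order edges by decreasing weight, with original pairs first among ties.

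Without the added vertices, the greedy matching consists of the original pairs. By Proposition 2, the greedy matching of the full graph has at least that weight. It collects no more bonuses, so its total expected utility is also at least as large.

Classify each vertex by its position $(t,j)$, or by its cluster and sure type. Classify each matched edge by the classes of its endpoints and by whether it is an original pair. Discard the classes with fewer than three matched edges. Make each remaining class a label, with mass $1/N$ per edge.

Any deviation of this design is realized by two vertices that lie in different matched edges and do not form an original pair. Indeed, once the first vertex is chosen, at most two edges are excluded for the second. The edge between these vertices was rejected by the greedy rule, so the slack is at least $-\varepsilon$. Demand is within $\varepsilon+O(1/N)$ of $m'$, and welfare is at least $W(D)-O(1/N)$. Let $N\to\infty$. ∎

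### A.5 Completing the proof

Call a positive vector $m$ *regular* if $\bar V(m)=\sup_y\bar V(m-y)$, where $y$ ranges over top vectors with $m-y$ positive. Regularity is invariant under scaling.

Let $C(m)$ be the supremum of welfare over certificates for $m$. If $m$ is regular and $|m|\le1$, Lemma 3 applied to $m-y$ gives $C(m)\ge\bar V(m)$. Lemma 2(a) gives $C(m)\le V(m)\le\bar V(m)$. Hence
$$C(m)=V(m)=\bar V(m).\tag{3}$$
Lemma 1 and (1) give $\limsup\mathrm{OPT}_n\le\bar V(m)$. Together with Lemma 2(b), this proves (i) and (ii) for regular $m$.

**Computability.** The conditions on a certificate are strict inequalities. So rational certificates approach $C(m)$, and they can be enumerated and verified from approximations of $m$. This gives lower bounds converging to $V(m)$.

For upper bounds, take an $\varepsilon$-design. Merge the labels that have the same composition and whose values lie in the same interval of length $\varepsilon$, averaging their laws by mass. The value of a new deviation is an average of values of old ones. The result is therefore a $2\varepsilon$-design with the same welfare and at most $K^a(1+1/\varepsilon)$ labels. By Carathéodory's theorem, a computably bounded number of its states can be reweighted to preserve the values of all labels and deviations.

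The supremum of welfare over $2\varepsilon$-designs of this bounded size lies between $V_\varepsilon$ and $V_{2\varepsilon}$. For rational supply it can be computed to any accuracy, because the first-order theory of the reals is decidable [15]. Using (1), we obtain computable upper bounds on $V_\varepsilon(m)$ that converge to $\bar V(m)$ as $\varepsilon\to0$. Run the two procedures until their bounds are as close as required. By (3) this terminates, which proves (iii) for regular $m$.

**Which supplies are regular.** Suppose that $a=2$ or that the model is binary. For $0<s<1$ and $y\le sm$, Lemma 4(b) gives $\bar V(m-y)\ge(1-s)\bar V(m)$. So every positive $m$ is regular.

If $K=1$, Proposition 1 and its dual solution show that $\bar V$ is the value of that linear program, extended homogeneously. This is concave, and hence continuous at every positive $m$.

In general, let $e$ be the top vector with entries $\alpha_k$. By Lemma 4(a), the function $s\mapsto\bar V(m+se)$ is nondecreasing. It is therefore continuous outside a countable set, and $m+se$ is regular at each point of continuity. After normalization, $m+se$ is the supply for the priors $(\mu_k+s\delta_\top)/(1+s)$, where $\delta_\top$ is the point mass at $\top$. Thus each ray from the all-top prior contains only countably many irregular full-support priors. The irregular set is Borel, since $\bar V$ is upper semicontinuous. By Fubini's theorem in polar coordinates, it has measure zero. ∎

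## B Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Assume $\varepsilon<1$, and put $\lambda=\varepsilon/8$ and $\zeta=\lambda\delta/2$. Choose rational priors $q_1,\dots,q_K$, with all entries at least $\delta$, such that every admissible prior is within $\zeta$ of one of them in each coordinate. Assign each agent to such a prior. Let $\hat\alpha_k$ be the fraction assigned to $q_k$, and let $\hat m$ be the resulting expected supply.

*Choosing a certificate.* Let $A_k$ be the least positive multiple of $\zeta/K$ that is at least $(1-\lambda)\hat\alpha_k$. Put $\tilde m_{kx}=A_kq_k(x)$. Then $|\tilde m|\le1$. Since $\hat m_{kx}\le(1+\lambda/2)\hat\alpha_kq_k(x)$, we also have $\tilde m\ge(1-2\lambda)\hat m$.

There are finitely many possible vectors $\tilde m$, independently of $n$, and all are regular. By Section A.5, we can compute one $\varepsilon'\le\varepsilon/4$ and, for each $\tilde m$, a rational certificate of welfare at least $V_{2\varepsilon'}(\tilde m)-\varepsilon/4$. For large $n$, Lemmas 4(b) and 1 give
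$$V_{2\varepsilon'}(\tilde m)\ge(1-2\lambda)V_{\varepsilon'}(\hat m)\ge(1-2\lambda)(\mathrm{OPT}_n-\varepsilon').$$
So the certificate has welfare at least $\mathrm{OPT}_n-3\varepsilon/4$.

*Creating the clusters.* Let $e_k=A_k-(1-\lambda)\hat\alpha_k$, so that $e_k\ge0$ and $\sum_ke_k\le\zeta$. Since $\lambda q_k(x)\ge2\zeta$, the prior of an agent assigned to $q_k$ is coordinatewise at least
$$(1-\lambda)q_k+\sum_{k'}e_{k'}q_{k'}.$$
We use the usual splitting of a prior into posteriors [1, 10], independently for each agent. With the probabilities in this decomposition, she receives a public tag that makes her posterior the corresponding $q_{k'}$. Otherwise her type is revealed.

Given this information, types are still independent. With probability $1-o(1)$, the number of agents tagged $k$ is $(A_k+o(1))n$. After the adjustment described below, we run the scheme of Lemma 2(b) on the unrevealed agents. If a cluster is too small to fill its slots, we send nothing further. It remains to show that the revealed agents do no harm.

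*Pairs.* If the number of unrevealed agents is odd, reveal the type of the first one. Any stable matching is the greedy matching for the order by decreasing value that puts its own edges first among ties. Restricted to the unrevealed agents, that order produces a stable matching of those agents, to which Lemma 2(b) applies. By Proposition 2, the full matching has at least as much total value.

*The binary model.* Reveal further types in index order, until the numbers of revealed 1s and revealed 0s are both multiples of $a$. From any point, this happens within $2a$ steps with probability at least $\delta^{2a}$. So only $O(1)$ further types are revealed in expectation, and the remaining agents keep their independent priors. After the final signal, each unrevealed agent has both types with positive probability, because every slot assignment can be announced at either constant profile.

In a stable partition the revealed 1s are teamed among themselves, since otherwise at least $a$ of them would be in teams worth less than 1. Suppose that some teams contain both revealed 0s and unrevealed agents. The number of unrevealed agents in these teams is a positive multiple of $a$. Take the best such team, and replace its revealed 0s by unrevealed agents from the other such teams. Its value rises strictly, so the new set blocks. Hence every stable partition restricts to a stable partition of the unrevealed agents, and Lemma 2(b) applies.

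In both cases welfare is at least $\mathrm{OPT}_n-3\varepsilon/4-o(1)$. The error has a computable bound, uniform over the finitely many certificates, and this determines $n_0$. Tagging agents and filling slots take $O(n)$ operations. ∎

**Proof of Corollary 1.** For every $\kappa>0$ there is $\varepsilon>0$ such that each $\varepsilon$-design for $m$ yields a certificate *for $m$ itself*, losing at most $\kappa$ in each payoff. To see this, fix a small $s>0$ and a top vector $y\le sm$. Scale the design by $1-s$, add all-1 and all-0 labels with total demand $sm-y$, and apply Lemma 3 to $m-y$.

By this observation and Lemmas 1 and 2(a), every limit point of payoff vectors of schemes is dominated by a point of $\mathcal U$. This proves the upper bound.

For the lower bound, we first find a point of $\mathcal U$ that satisfies the constraints strictly. Take one label for each cluster and two states. With probability $1-s$, each label $k$ has law $\mu_k^{\otimes a}$. With probability $s$, it has the law $\pi_{\mu_k}$ of Proposition 1. Deviations within one label have nonnegative slack in both states. Deviations across labels have positive slack at $s=0$, because the priors are distinct. So the design is stable for small $s>0$. By Proposition 1, label $k$ has value greater than $b_k$.

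Now mix any feasible $U\in\mathcal U$ with a small weight on this point, so that all constraints become strict. Up to an arbitrarily small loss, the mixture is dominated by a finite lottery over certificates. Draw the lottery publicly and apply Lemma 2(b). For large $n$, every agent of cluster $k$ expects more than $b_k$. ∎

## C Proof of Theorem 3

Stability is invariant under positive affine changes of $u$, so take
$$u(0,0)=-1,\qquad u(1,0)=0,\qquad u(1,1)=\rho^{-2}.$$
Write $h_k=\alpha_kp_k$, $\ell_k=\alpha_k(1-p_k)$ and $q=\rho/(1+\rho)$. Two independent agents who have type 1 with probabilities $p$ and $p'$ are worth
$$G(p,p')=\rho^{-2}pp'-(1-p)(1-p').$$
This function has positive partial derivatives, and $G(q,q)=0$.

**A counting bound.** Fix a set $\mathcal A$ of clusters. Call a label *crossing* if exactly one member is from $\mathcal A$, and list that member first. Let $x_t$ and $y_t$ be its probabilities of $(1,0)$ and $(0,1)$, averaged over states.

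Charge each team for its type-0 members from $\mathcal A$ and its type-1 members from outside $\mathcal A$. For a non-crossing label, the probability of being mixed is at most the expected charge. For a crossing label, it equals the expected charge plus $2x_t-1$. Let $\mathcal T$ be the set of crossing labels with $x_t>1/2$. Then
$$M\le\sum_{k\in\mathcal A}\ell_k+\sum_{k\notin\mathcal A}h_k+\Delta,\qquad\Delta=\sum_{t\in\mathcal T}w_t(2x_t-1).\tag{4}$$

**Every stable design has $M\le H$.** Take $\mathcal A=\{k:h_k>\rho\ell_k\}$ and $z=\sum_{k\in\mathcal A}\ell_k$. By (4), it suffices to prove $\Delta\le(\rho-1)z$.

For $t\in\mathcal T$, let $Z_t$ be the probability, given $\omega$, that the first member has type 0. Let $r_t=\mathbb EZ_t$. Then $x_t+r_t\le1$ and $\rho^2v_t\le1-r_t-x_t$. Stability against the deviation of the first members of $t,t'\in\mathcal T$ gives
$$1-r_t-r_{t'}-(\rho^2-1)\mathbb E[Z_tZ_{t'}]\le\max\{1-r_t-x_t,\ 1-r_{t'}-x_{t'}\}.$$
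Therefore
$$(\rho^2-1)\mathbb E[Z_tZ_{t'}]\ge\min\{x_t-r_{t'},\ x_{t'}-r_t\}\ge x_t+x_{t'}-1.\tag{5}$$

Put $w=\sum_{\mathcal T}w_t$, $Z=\sum_{\mathcal T}w_tZ_t$ and $R=\mathbb EZ$. The supply constraint gives $Z\le z$ in every state. Also $w\ge\Delta+2R$, since $x_t+r_t\le1$. Summing (5) with weights $w_tw_{t'}$ yields
$$\Delta(\Delta+2R)\le w\Delta\le(\rho^2-1)\mathbb EZ^2\le(\rho^2-1)zR.$$
If $R=0$, then $\Delta=0$. If $R>0$ and $\Delta>(\rho-1)z$, then $\Delta+2R>(\rho+1)R$, which contradicts this inequality.

**Every stable one-state design has $M\le L$.** Take $\mathcal A=\{k:\ell_k\le\rho h_k\}$. Consider a label in $\mathcal T$, with probabilities $x,y,\pi_{11},\pi_{00}$. Stability against two copies of its first member says
$$\rho^{-2}(x+\pi_{11})^2-(y+\pi_{00})^2\le\rho^{-2}\pi_{11}-\pi_{00}.$$
Since the four probabilities sum to one, this rearranges to
$$y^2-\rho^{-2}x^2\ge(x-y)(\pi_{00}+\rho^{-2}\pi_{11})+(1-\rho^{-2})\pi_{00}\pi_{11}.$$
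The right side is nonnegative, because $x>1/2$. Hence $x\le\rho y$, and $2x-1\le x-y\le(\rho-1)y$. Summing gives $\Delta\le(\rho-1)\sum_{k\notin\mathcal A}h_k$, and (4) gives $M\le L$.

**A stable one-state design with $M=\min\{H,L\}$.** Suppose $L\le H$. Put $\ell_k'=\min\{\ell_k,\rho h_k\}$, and consider the intervals
$$I_k=\big[\ell'_k/\rho,\ \min\{h_k,\rho\ell_k\}\big].$$
Their left endpoints sum to $L/\rho$ and their right endpoints to $H$. Choose $h'_k$ at the same relative position in each $I_k$, so that $\sum_kh_k'=L$. If $H<L$, make the symmetric choice with the two types exchanged. In either case,
$$h_k'\le h_k,\qquad\ell_k'\le\ell_k,\qquad\rho^{-1}\le h_k'/\ell_k'\le\rho,\qquad\sum_kh'_k=\sum_k\ell'_k=M,$$
where $M=\min\{H,L\}$. We can therefore write
$$(h'_k,\ell'_k)=e_k(q,1-q)+f_k(1-q,q)$$
with $e_k,f_k\ge0$ and $\sum_ke_k=\sum_kf_k=M$.

Create a label of composition $(k,k')$ and mass $e_kf_{k'}/M$ whenever this is positive. Its profile is $(1,0)$ with probability $q$, and $(0,1)$ otherwise. These labels have value 0, and each deviation is worth at most $G(q,q)=0$. Place the remaining supply in all-1 and all-0 labels within clusters, using Lemma 4(a).

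This proves (i). It also proves (ii): we have $M^*\le H$, and if every $p_k\ge1/(1+\rho)$, then $L=\sum_k\ell_k$ bounds $M$ for any design.

**A hidden state helps in the remaining case.** Suppose that $L<H$ and that some cluster $B$ has $\ell_B>\rho h_B$. In the design above, $f_B>0$, and $B$ has an all-0 label. Since $L/\rho<L<H$, some cluster $A$ has $h'_A$ in the interior of $I_A$. Then $e_A,f_A>0$, and $A$ has an all-1 label. Also $A\ne B$, because $I_B$ is a single point.

Let $w>0$ be the mass of the mixed label $(A,B)$. Symmetrize the law of the mixed label $(A,A)$, which leaves demand unchanged. Fix $g\in(1/2,q)$ and $\eta>0$, and put $y=g/\rho^2<1-g$. Let the hidden state be *good* with probability $g$, and *bad* otherwise. For small $s>0$, make four changes.

1. Add a label $N$ of composition $(A,B)$ and mass $s$. In the good state its profile is $(1,0)$. In the bad state it is $(0,1)$ with probability $y/(1-g)$, and $(0,0)$ otherwise.
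2. Reduce the mass of the old label $(A,B)$ to $w'=w-(1+\rho)ys-\eta s$. Its mass of $(0,1)$ teams is $w(1-q)$ in the good state, and $w(1-q)-sy/(1-g)$ in the bad state. Its other teams are $(1,0)$.
3. In the bad state, turn a mass $s-sy/(1-g)$ of the teams of the mixed label $(A,A)$ into $(1,1)$ teams.
4. Subtract $(w'+s-w)/2$ from the masses of the all-1 label of $A$ and the all-0 label of $B$.

In each state, these changes preserve the size of both clusters, the mass of type 0 in $A$, and the mass of type 1 in $B$. So demand still equals $m$.

We check stability. By Lemma 4(a), we may ignore the all-1 and all-0 labels. Every remaining label except $N$ has value at least 0. A deviation whose positions have type 1 with conditional probabilities $P$ and $P'$ is worth
$$G(\mathbb EP,\mathbb EP')-(1-\rho^{-2})\operatorname{Cov}(P,P').$$

*Neither position is in $N$.* Both means are at most $q$. The covariance vanishes unless both positions lie in the modified labels $(A,B)$ and $(A,A)$, in which case it is $O(s^2)$. The first position of $(A,B)$ has mean $q-(1-q)\eta s/w'$. The other positions of these two labels have means bounded away from $q$. So for small $s$ the deviation is worth at most 0.

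*Exactly one position is in $N$.* Its mean is $g$ or $y$, so the value is at most $G(g,q)+O(s)<0$.

*Both positions are in $N$.* We have $v_N=g/\rho^2-(1-g)$. The type of the first member is determined by the state. Hence two first members are worth $g/\rho^2-(1-g)=v_N$, and a first and a second member are also worth $v_N$. Two second members are worth at most $-g+(1-g)/\rho^2$, which is at most $v_N$ because $g>1/2$.

The design is therefore stable. Its expected mass of $(0,0)$ teams has changed by $s(1-g-y)-(w'+s-w)/2$. The supply of type 0 is fixed, so $M$ has changed by minus twice this amount, which is
$$s\,\big[\,2g-1-(\rho-1)y-\eta\,\big].$$
As $g\to q$ and $\eta\to0$, the bracket tends to $(\rho-1)^2/(\rho(\rho+1))>0$. Fix $g$ and $\eta$ that make it positive, and then take $s$ small. This proves (iii). ∎

**Example 1.** Let $\rho>2$. Take two equal clusters $A$ and $B$, with $p_A=3/5$ and with $h_B=z$ small. Cluster First Best gives $M=1/5+z$, and $M^\circ=1/5+\rho z$.

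Use the label $N$ above, with $g=2/3$ and $s=z\rho^2/2$. In the bad state it contains all type-1 agents of $B$. Add a symmetric mixed label $(A,A)$ of mass $1/5$, of which a mass $s$ becomes $(1,1)$ in the bad state. Put the rest of $A$ in an all-1 label. Put the rest of $B$ in one symmetric label, which has a mass $z$ of mixed teams in the good state and is otherwise $(0,0)$.

Deviations within $N$ were checked above. Deviations within the last label have nonnegative slack, because its members are nonpositively correlated in each state. Apart from the all-1 label, which is harmless, all other slacks have positive limits as $z\to0$. So the design is stable for small $z$. Its mass of mixed teams is
$$\Big(\frac15-\frac s3\Big)+\Big(\frac{2s}3+\frac z3\Big)+\frac{2z}3=\frac15+z+\frac{z\rho^2}6 .$$
Its gain over Cluster First Best is $z\rho^2/6$, whereas no design without a hidden state gains more than $z(\rho-1)$.
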